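\documentclass[preprint,11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lT}{\underline{T}}
\newcommand{\uT}{\overline{T}}
\newcommand{\lp}{\underline{p}}
\newcommand{\up}{\overline{p}}

\begin{document}

\begin{frontmatter}

\title{A Maximum Principle for Computing Hitting Probabilities of Imprecise Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sangalli, Reubsaet, Quaeghebeur and Krak proved that the lower hitting probability of an imprecise Markov chain is the only solution of a nonlinear fixed-point equation, and that two versions of policy iteration converge monotonically to the lower and upper hitting probabilities.
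We give a short, self-contained proof of these results.
It rests on one lemma, a variant of the discrete maximum principle that involves two transition matrices.
The lemma compares consecutive iterates directly, which removes the usual preliminary step of showing that an update never disconnects a state from the target.
No matrix inverses, recurrence arguments or earlier results on imprecise Markov chains are needed, and the algorithm for upper hitting probabilities is shown to converge from every initial matrix.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The probability that a finite Markov chain ever visits a target set is determined by a linear system~\cite{norris}. When the transition matrix is only known to lie in a set $\T$, the model is called an imprecise Markov chain~\cite{decooman}, and one asks for the infimum and supremum of this probability over $\T$. Krak et al.~\cite{krak2019} identified these lower and upper hitting probabilities with the minimal nonnegative solutions of two nonlinear systems.

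Sangalli et al.~\cite{srqk} showed how to compute them, adapting a method of Krak~\cite{krak2021} for hitting times. Their main result has three parts. The lower system has exactly one solution once the states with lower hitting probability zero are fixed at zero~\cite[Proposition~3.11]{srqk}. Policy iteration~\cite{howard}, suitably initialised, decreases to this solution~\cite[Proposition~4.1]{srqk}. With a tiebreaking rule, the corresponding maximising iteration increases to the upper hitting probability~\cite[Proposition~4.3]{srqk}. The proof uses Neumann series of restricted matrices, paths along which hitting probabilities are nondecreasing, and two results imported from~\cite{krak2019}.

The delicate point is that the maximising iteration is monotone. The usual argument has two stages: one shows that an update creates no new set of states cut off from the target, and only then compares the old and new values. Sangalli et al.~\cite[Lemmas~2.14 and~4.4]{srqk} proceed in this way. So do Chatterjee et al.~\cite{cdah} and Auger et al.~\cite{auger} for stochastic games, and recent proofs for Markov decision processes (MDPs) likewise analyse invariant sets or recurrent classes~\cite{xuan,asadi}.

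We prove all three parts from a single lemma, and the first stage disappears. The underlying idea, that a maximum propagates from a state to its successors, is the classical maximum principle~\cite{doyle}. Baier and Katoen~\cite[Theorem~10.19]{baier} use it to prove uniqueness, and Phalakarn et al.~\cite{phalakarn} develop it under the name of maximality inheritance. What we add is that the principle tolerates a second matrix wherever the inequality is strict. The tiebreaking rule supplies exactly this strictness, so consecutive iterates can be compared along the paths of the \emph{old} matrix. We know of no earlier proof organised in this way, although the lemma is elementary enough to be folklore.

Section~\ref{sec:prelim} fixes the notation and proves the maximum principle. Section~\ref{sec:char} treats the fixed-point equations, and Section~\ref{sec:comp} proves that the algorithms converge and compares the argument with earlier ones. Section~\ref{sec:concl} concludes.

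\section{Preliminaries}\label{sec:prelim}
We work in the setting of~\cite{srqk}. The state space $\X$ is finite, the target $A\subseteq\X$ is nonempty, and $\one_\D$ is the indicator of a set $\D\subseteq\X$. Products, inequalities, infima and suprema of functions on $\X$ are pointwise.

\subsection{Hitting Probabilities for Markov Chains}
Let $T$ be a transition matrix on $\X$, and write $[Tf](x)=\sum_yT(x,y)f(y)$. A \emph{$T$-path} is a sequence $x_0,\dots,x_n$, with $n\ge0$, such that $T(x_k,x_{k+1})>0$ for all $k<n$. A state $x$ \emph{reaches} $\D$ under $T$ if some $T$-path from $x$ ends in $\D$, or equivalently if $[T^n\one_\D](x)>0$ for some $n\ge0$. Let $\C_T\subseteq A^c$ be the set of states that do not reach $A$ under $T$.

The \emph{hitting probability} $p^T(x)\in[0,1]$ is the probability that the chain with matrix $T$, started in $x$, visits $A$ at some time $n\ge0$. It satisfies
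\begin{equation}\label{eq:basic}
p^T=1\ \text{on }A,\qquad p^T=Tp^T\ \text{on }A^c,\qquad p^T(x)=0\iff x\in\C_T.
\end{equation}
The middle identity comes from conditioning on the first step, and the other two properties restate the definitions. These are the only facts about Markov chains that we use.

\subsection{A Maximum Principle for Two Matrices}
The following lemma is the main tool of the paper.

\begin{lemma}\label{lem:max}
Let $T$ and $S$ be transition matrices, and let $d\in\R^\X$ satisfy $d\le0$ on $A\cup\C_T$. Suppose that, at every state $x$ with $d(x)>0$,
\[
d(x)\le[Td](x)\qquad\text{or}\qquad d(x)<[Sd](x).
\]
Then $d\le0$ on $\X$.
\end{lemma}
\begin{proof}
Suppose that $m\coloneqq\max d>0$, and let $d(x)=m$. No average of values of $d$ exceeds $m$. So the second alternative fails at $x$, and the first forces $d(y)=m$ whenever $T(x,y)>0$. Repeating this, we find $d=m$ along every $T$-path from $x$. Since $d(x)>0$, we have $x\notin\C_T$, so one of these paths ends in $A$. This contradicts $d\le0$ on $A$.
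\end{proof}

When we apply the lemma without naming $S$, we take $S=T$, which is the classical case. It yields the familiar minimality of $p^T$ (compare~\cite[Theorem~1.3.2]{norris}).

\begin{cor}\label{cor:min}
If $q\ge0$ satisfies $q=1$ on $A$ and $Tq\le q$ on $A^c\setminus\C_T$, then $p^T\le q$.
\end{cor}
\begin{proof}
By~\eqref{eq:basic}, the function $d\coloneqq p^T-q$ satisfies $d\le0$ on $A\cup\C_T$ and $d\le Td$ elsewhere. Apply Lemma~\ref{lem:max}.
\end{proof}

\subsection{Imprecise Markov Chains}
For each $x\in\X$, let $\T_x$ be a nonempty, compact and convex set of probability mass functions on $\X$. Let $\T$ consist of all matrices $T$ with $T(x,\cdot)\in\T_x$ for every $x$. The \emph{lower and upper hitting probabilities} and the \emph{lower and upper transition operators} are
\[
\lp\coloneqq\inf_{T\in\T}p^T,\qquad \up\coloneqq\sup_{T\in\T}p^T,\qquad
\lT f\coloneqq\inf_{T\in\T}Tf,\qquad \uT f\coloneqq\sup_{T\in\T}Tf.
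\]
Given $f\in\R^\X$, optimising each row over its compact set produces a matrix $T\in\T$ with $Tf=\lT f$, and likewise one with $Tf=\uT f$. Both operators are continuous, because they are the infimum and supremum of maps that are $1$-Lipschitz in the supremum norm.

\section{Characterisation of Lower and Upper Hitting Probabilities}\label{sec:char}
We first describe the states at which $\lp$ and $\up$ will turn out to vanish, and then study the two fixed-point equations.

\subsection{Lower and Upper Reachability}
Following~\cite{srqk}, a state \emph{lower reaches} $\D$ if it reaches $\D$ under every $T\in\T$, and it \emph{upper reaches} $\D$ if it does so under some $T\in\T$. The states that fail to lower reach $A$, and those that fail to upper reach $A$, therefore form the sets
\[
\A_\T\coloneqq\bigcup_{T\in\T}\C_T\qquad\text{and}\qquad\W_\T\coloneqq\bigcap_{T\in\T}\C_T,
\]
respectively. The next result shows how to find these sets. No later proof depends on it, but it provides a starting matrix for the lower algorithm. The argument is a condensed form of the original one.

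\begin{theorem}[{\cite[Theorems~3.2 and~3.4]{srqk}}]\label{thm:reach}
Let $x\in\X$ and $\D\subseteq\X$.
\begin{enumerate}
\item The state $x$ upper reaches $\D$ if and only if $[\uT^n\one_\D](x)>0$ for some $n\ge0$.
\item Put $\D_0\coloneqq\D$ and $\D_{k+1}\coloneqq\D_k\cup\{z:[\lT\one_{\D_k}](z)>0\}$. The state $x$ lower reaches $\D$ if and only if $x\in\D^*\coloneqq\bigcup_k\D_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, $T^n\one_\D\le\uT^n\one_\D$ gives one direction. The converse is trivial for $n=0$. For $n\ge1$, write $\uT^n\one_\D=S_1\cdots S_n\one_\D$ with $S_i\in\T$. The average $T\in\T$ of the $S_i$ satisfies $T^n\ge n^{-n}S_1\cdots S_n$ entrywise, so $[T^n\one_\D](x)>0$.

For the second claim, every $T\in\T$ has a transition from each state of $\D_{k+1}\setminus\D_k$ into $\D_k$, so all states of $\D^*$ lower reach $\D$. Now choose $S\in\T$ with $S\one_{\D^*}=\lT\one_{\D^*}$. This function vanishes outside $\D^*$, because the sets $\D_k$ stabilise at $\D^*$. Hence no $S$-path enters $\D^*\supseteq\D$ from outside.
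\end{proof}

For $\D=A$, the matrix $S$ in this proof satisfies $\C_S=\A_\T$.

\subsection{Lower Hitting Probabilities}
We now prove the first part of the main result.

\begin{prop}[{\cite[Proposition~3.11]{srqk}}]\label{prop:lower}
The function $\lp$ equals one on $A$, vanishes exactly on $\A_\T$, and is the unique solution $q\in\R^\X$ of
\begin{equation}\label{eq:lower}
q=\one_A+\one_{A^c\setminus\A_\T}\cdot\lT q.
\end{equation}
\end{prop}
\begin{proof}
On $A^c$ we have $\lT\,\lp\le T\lp\le Tp^T=p^T$ for every $T\in\T$, and hence $\lT\,\lp\le\lp$. Choose $S\in\T$ with $S\lp=\lT\,\lp$. Since $\lp\ge0$ and $\lp=1$ on $A$, Corollary~\ref{cor:min} gives $p^S\le\lp$, so $p^S=\lp$. It follows that $\lp=S\lp=\lT\,\lp$ on $A^c$, and that the zero set of $\lp$ is $\C_S$. This zero set contains every $\C_T$, as $0\le\lp\le p^T$, so it equals $\A_\T$. Thus $\lp$ solves~\eqref{eq:lower}.

Let $q$ and $r$ be two solutions, and choose $T\in\T$ with $Tr=\lT r$. The function $d\coloneqq q-r$ vanishes on $A\cup\A_\T\supseteq A\cup\C_T$, and elsewhere $d=\lT q-Tr\le Td$. Lemma~\ref{lem:max} gives $q\le r$, and by symmetry $q=r$.
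\end{proof}

The special case $\T=\{T\}$ says that $p^T$ is the unique solution of the linear system
\begin{equation}\label{eq:linear}
q=\one_A+\one_{A^c\setminus\C_T}\cdot Tq.
\end{equation}

\subsection{Upper Hitting Probabilities}
By~\eqref{eq:basic}, the function $\up$ equals one on $A$ and vanishes exactly on $\W_\T$. The counterpart of~\eqref{eq:lower} is
\begin{equation}\label{eq:upper}
q=\one_A+\one_{A^c\setminus\W_\T}\cdot\uT q,
\end{equation}
which can have several solutions~\cite[Section~3.3]{srqk}. Here we only bound the solutions. That $\up$ is one of them will follow from the algorithm.

\begin{lemma}\label{lem:upper}
Every nonnegative solution $q$ of~\eqref{eq:upper} satisfies $\up\le q$. If $\W_\T=\A_\T$, then~\eqref{eq:upper} has at most one solution in $\R^\X$.
\end{lemma}
\begin{proof}
For each $T\in\T$ we have $Tq\le\uT q=q$ on $A^c\setminus\C_T\subseteq A^c\setminus\W_\T$. Corollary~\ref{cor:min} gives $p^T\le q$, and hence $\up\le q$.

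Now suppose that $\W_\T=\A_\T$, let $q$ and $r$ be solutions, and choose $T\in\T$ with $Tq=\uT q$. Then $\C_T=\W_\T$, so $d\coloneqq q-r$ vanishes on $A\cup\C_T$, and elsewhere $d=Tq-\uT r\le Td$. Lemma~\ref{lem:max} and symmetry give $q=r$.
\end{proof}

\section{Computing Lower and Upper Hitting Probabilities}\label{sec:comp}
Each algorithm produces matrices $T_1,T_2,\ldots\in\T$. Step $n$ finds $p_n\coloneqq p^{T_n}$ from~\eqref{eq:linear} and then selects a matrix $T_{n+1}$ that optimises $Tp_n$. Sangalli et al.\ take $T_{n+1}$ to be an extreme point of $\T$. We do not impose this, so the statements below cover their choice in particular.

\subsection{Computing Lower Hitting Probabilities}
For the minimising iteration, monotonicity follows at once from Corollary~\ref{cor:min}.

\begin{prop}[{\cite[Proposition~4.1]{srqk}}]\label{prop:alglow}
Let $(T_n)_{n\in\N}$ be a sequence in $\T$ with $\C_{T_1}=\A_\T$ and $T_{n+1}p_n=\lT p_n$ for all $n$. Then $(p_n)_{n\in\N}$ is nonincreasing and converges to $\lp$.
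\end{prop}
\begin{proof}
On $A^c$ we have $T_{n+1}p_n=\lT p_n\le T_np_n=p_n$, so $p_{n+1}\le p_n$ by Corollary~\ref{cor:min}. Hence $p^*\coloneqq\lim_np_n\ge0$ exists, and
\[
p_{n+1}=T_{n+1}p_{n+1}\le T_{n+1}p_n=\lT p_n\le p_n\qquad\text{on }A^c.
\]
Letting $n\to\infty$ gives $p^*=\lT p^*$ on $A^c$. Moreover, $p^*=1$ on $A$, and $0\le p^*\le p_1=0$ on $\A_\T$. So $p^*$ solves~\eqref{eq:lower}, and $p^*=\lp$ by Proposition~\ref{prop:lower}.
\end{proof}

\subsection{Computing Upper Hitting Probabilities}
The maximising iteration keeps every row that is already optimal. The following statement is~\cite[Proposition~4.3]{srqk} without its hypothesis that $\C_{T_1}=\W_\T$.

\begin{prop}\label{prop:algup}
Let $(T_n)_{n\in\N}$ be a sequence in $\T$ such that, for all $n$, we have $T_{n+1}p_n=\uT p_n$ and
\begin{equation}\label{eq:tie}
T_{n+1}(x,\cdot)=T_n(x,\cdot)\quad\text{whenever}\quad[T_np_n](x)=[\uT p_n](x).
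\end{equation}
Then $(p_n)_{n\in\N}$ is nondecreasing and converges to $\up$, which is the minimal nonnegative solution of~\eqref{eq:upper}.
\end{prop}

Before proving this, we isolate the one step that needs both matrices in Lemma~\ref{lem:max}.

\begin{lemma}\label{lem:improve}
Let $T$ and $S$ be transition matrices such that every $x\in A^c$ satisfies $S(x,\cdot)=T(x,\cdot)$ or $p^T(x)<[Sp^T](x)$. Then $p^T\le p^S$.
\end{lemma}
\begin{proof}
By~\eqref{eq:basic}, $d\coloneqq p^T-p^S$ is nonpositive on $A\cup\C_T$. Let $x\in A^c$. If the two rows agree at $x$, then $d(x)=[Td](x)$. Otherwise, $d(x)<[Sp^T](x)-[Sp^S](x)=[Sd](x)$. Lemma~\ref{lem:max} gives $d\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algup}]
By~\eqref{eq:tie}, the row of a state $x\in A^c$ changes at step $n$ only if $p_n(x)=[T_np_n](x)<[T_{n+1}p_n](x)$. So $p_n\le p_{n+1}$ by Lemma~\ref{lem:improve}. Hence $p^*\coloneqq\lim_np_n\le\up$ exists, and
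\[
p_n=T_np_n\le\uT p_n=T_{n+1}p_n\le T_{n+1}p_{n+1}=p_{n+1}\qquad\text{on }A^c.
\]
Letting $n\to\infty$ gives $p^*=\uT p^*$ on $A^c$. Every $p_n$ equals one on $A$ and zero on $\W_\T$, so $p^*$ is a nonnegative solution of~\eqref{eq:upper}. By Lemma~\ref{lem:upper}, all such solutions dominate $\up$. Thus $p^*=\up$, and it is the minimal one.
\end{proof}

A sequence as in Proposition~\ref{prop:algup} can be built row by row from any $T_1\in\T$. Therefore $\up$ always solves~\eqref{eq:upper}. By Lemma~\ref{lem:upper} it is the only solution when $\W_\T=\A_\T$, which recovers~\cite[Proposition~3.15]{srqk}.

\subsection{The Tiebreaking Condition and Comparison with Earlier Proofs}
The role of~\eqref{eq:tie} can be read off from $d=p_n-p_{n+1}$. The choice of $T_{n+1}$ gives $d\le T_{n+1}d$ on $A^c$, an inequality for the new matrix. The boundary condition $d\le0$, however, is evident only on $A\cup\C_{T_n}$, a set defined by the old matrix. Earlier proofs resolve this mismatch by moving the boundary condition to the new matrix, that is, by first proving $\C_{T_{n+1}}\subseteq\C_{T_n}$ or an analogue of it.
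\begin{itemize}
\item Sangalli et al.\ construct a path along which $p_n$ is nondecreasing, and reroute it each time it meets a changed row~\cite[Lemmas~2.14 and~4.4]{srqk}. They then compare values with a Neumann series.
\item Chatterjee et al.\ show that an update keeps a strategy proper~\cite[Lemma~7 of the arXiv version]{cdah}. They then compare values through a linear programme for the complementary probabilities.
\item Auger et al.\ show that the absorbing sets can only shrink, and then interpolate between the two strategies~\cite[Propositions~21 and~18]{auger}. They already allow an arbitrary initial strategy, for finite action sets.
\end{itemize}
The last two works treat two-player games, but both stages remain when their proofs are specialised to one player. Another route, which goes back to Blackwell~\cite{blackwell}, compares the two policies in a discounted problem and lets the discount factor tend to one.

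Lemma~\ref{lem:improve} instead moves the inequality to the old matrix. By~\eqref{eq:tie}, the inequality is strict wherever a row has changed, so $d$ cannot be maximal there. At all other states the two matrices agree. Nothing needs to be known about the paths of $T_{n+1}$.

The invariants that Sangalli et al.\ establish beforehand~\cite[Lemmas~4.2 and~4.4]{srqk} now follow from monotonicity. Indeed, $\C_{T_n}$ is the zero set of $p_n$, so $\A_\T=\C_{T_1}\subseteq\C_{T_n}\subseteq\A_\T$ for the lower algorithm, and $\W_\T\subseteq\C_{T_n}\subseteq\C_{T_1}$ for the upper one.

The other devices we use are standard in dynamic programming~\cite[Chapters~6 and~7]{puterman}. They are the greedy choice of $S$ in Proposition~\ref{prop:lower}, and the passage to the limit by enclosing one step of value iteration between $p_n$ and $p_{n+1}$. For MDPs with finitely many actions, the uniqueness statement is also classical~\cite[Section~10.6]{baier}.

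\section{Conclusions}\label{sec:concl}
We have derived the fixed-point characterisations and both convergence results of Sangalli et al.~\cite{srqk} from the elementary properties~\eqref{eq:basic} and Lemma~\ref{lem:max}. The two facts that their proof takes from Krak et al.~\cite{krak2019}, namely the fixed-point descriptions of $\lp$ and $\up$ and the attainment of $\lp$ by a single matrix, were obtained along the way.

The proof also needs fewer hypotheses. Convexity was used only in the first claim of Theorem~\ref{thm:reach}, so all the other results hold for arbitrary nonempty compact sets $\T_x$. The selected matrices need not be extreme points, and the upper algorithm requires no special initialisation.

\end{document}
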